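# A SHORT PROOF AND A CORRECTION OF THE LIL FOR THE KERNEL ESTIMATOR OF AN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu (2007) stated four laws of the iterated logarithm for the residual-based kernel estimator of a Hölder continuous error distribution function. Each assumes a moment condition on the kernel, a rate for the bandwidth, and one of two alternative conditions involving the accuracy of the regression estimator. Under the first alternative, we reduce all four laws to their classical counterparts with a single binomial tail bound. Under the second alternative we show that all four are false as stated, and we prove a corrected version.

2020 *Mathematics Subject Classification.* Primary 62G30; Secondary 62G08, 60F15.

*Key words and phrases.* Iterated logarithm, smoothed distribution function, regression residuals, counterexample.

## 1. Introduction

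The errors in a regression model are not observed, so their distribution function (d.f.) must be estimated from residuals, often with kernel smoothing. It is natural to ask when such an estimator obeys the same law of the iterated logarithm (LIL) as the empirical d.f. of the errors.

For directly observed data, Winter [16] studied the Chung–Smirnov law for smoothed empirical d.f.'s, and Fernholz [7] compared the smoothed and ordinary empirical d.f.'s almost surely. Later LILs appear in Mason and Swanepoel [11] and Cheng [4]. For nonparametric residuals, Cheng [3] studied consistency, while Akritas and Van Keilegom [1] and Müller, Schick and Wefelmeyer [13] obtained expansions in probability. Niu [14, Theorems 3.1–3.4] stated four LILs in this setting, each with a part (1) and a part (2). The argument there uses the strong approximation of the empirical process by a Kiefer process, the modulus of continuity of that process, a truncation of the kernel, and separate estimates of cross terms in $L^2$.

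This paper proves part (1) of all four theorems in full without these tools. We count the errors that lie close enough to a point to be moved across it. The count is needed only up to a constant factor, so Markov's inequality suffices, and it handles the residuals and the smoothing in one step. Part (2) of each theorem cannot be proved as printed, because it is false. We give counterexamples and prove a corrected statement.

## 2. Model and estimators

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X\in[0,1]$ and
$$Y=m(X)+\epsilon,\qquad E(\epsilon\mid X)=0 .$$
The errors $\epsilon_i=Y_i-m(X_i)$ have d.f. $G$ and density $g$. Fix probability densities $L$ and $k$, and positive bandwidths $h_n,a_n\to0$. The Nadaraya–Watson estimator, its error and its residuals are
$$m_n(x)=\frac{\sum_{i=1}^nY_iL((x-X_i)/h_n)}{\sum_{i=1}^nL((x-X_i)/h_n)},\qquad d_n=m_n-m,\qquad \hat\epsilon_i=\epsilon_i-d_n(X_i).$$
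With $K(x)=\int_{-\infty}^xk(u)\,du$, put
$$\tilde G_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-\hat\epsilon_i}{a_n}\Big),\qquad F_n(x)=\frac1n\sum_{i=1}^nI(\epsilon_i\le x).$$

A function $H$ is *Lipschitz of order* $\lambda>0$ if $|H(x)-H(y)|\le C|x-y|^\lambda$ for some $C$ and all $x,y$. The standing assumptions of [14] are as follows.

**(A.1)** $\sup_{x\in[0,1]}|d_n(x)|=O(\beta_n)$ a.s., for some positive sequence $\beta_n\to0$.

**(A.2)** $G$ is Lipschitz of order $\lambda$, and $\int|u|^\lambda k(u)\,du<\infty$.

Write $\ell_n=\log\log n$, $\|H\|_\infty=\sup_x|H(x)|$ and $\|H\|_2=(\int H^2dG)^{1/2}$. Like [14], we start from the classical laws for $F_n$. For every continuous $G$, almost surely,
$$\limsup_{n\to\infty}\Big(\frac{2n}{\ell_n}\Big)^{1/2}\|F_n-G\|_\infty=1,\qquad \limsup_{n\to\infty}\Big(\frac{n}{2\ell_n}\Big)^{1/2}\|F_n-G\|_2=\frac1\pi, \tag{2.1}$$
$$\liminf_{n\to\infty}(n\ell_n)^{1/2}\|F_n-G\|_\infty=\frac{\pi}{\sqrt8},\qquad \liminf_{n\to\infty}(n\ell_n)^{1/2}\|F_n-G\|_2=\frac1{\sqrt8}. \tag{2.2}$$
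These go back to Smirnov, Chung [5], Finkelstein [8] and Mogul'skii [12]; see [6, Section 5.1]. They involve neither residuals nor smoothing, and they are the only results quoted in the proofs of Theorems 3.1–3.3.

We state the results in Section 3 and prove them in Section 4.

## 3. Main results

Theorems 3.1–3.3 assume (A.1) and (A.2).

**Theorem 3.1.** *Almost surely,*
$$\|\tilde G_n-F_n\|_\infty=O\Big(a_n^\lambda+\beta_n^\lambda+\frac{\log n}{n}\Big). \tag{3.1}$$
*If $g$ is bounded, $\beta_n^\lambda$ may be replaced by $\beta_n$.*

**Theorem 3.2.** *Suppose that $(n/\ell_n)^{1/2}a_n^\lambda\to0$.*

(1) *If $(n/\ell_n)^{1/2}\beta_n^\lambda\to0$, then almost surely*
$$\limsup_{n\to\infty}\Big(\frac{2n}{\ell_n}\Big)^{1/2}\|\tilde G_n-G\|_\infty=1, \tag{3.2}$$
$$\limsup_{n\to\infty}\Big(\frac{n}{2\ell_n}\Big)^{1/2}\|\tilde G_n-G\|_2=\frac1\pi. \tag{3.3}$$

(2) *Both laws also hold if $g$ is Lipschitz of some order $l>0$ and $(n/\ell_n)^{1/2}\beta_n\to0$.*

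**Theorem 3.3.** *Suppose that $(n\ell_n)^{1/2}a_n^\lambda\to0$.*

(1) *If $(n\ell_n)^{1/2}\beta_n^\lambda\to0$, then almost surely*
$$\liminf_{n\to\infty}(n\ell_n)^{1/2}\|\tilde G_n-G\|_\infty=\frac\pi{\sqrt8}, \tag{3.4}$$
$$\liminf_{n\to\infty}(n\ell_n)^{1/2}\|\tilde G_n-G\|_2=\frac1{\sqrt8}. \tag{3.5}$$

(2) *Both laws also hold if $g$ is Lipschitz of some order $l>0$ and $(n\ell_n)^{1/2}\beta_n\to0$.*

*Remark 3.1.* Parts (1) above contain part (1) of Theorems 3.1–3.4 of [14]. That paper also assumes
$$(\log\beta_n^{-\lambda})/\ell_n\to\infty\qquad\text{and, for (3.5),}\qquad n^{1/2}\ell_n^{3/2}a_n^\lambda\to0. \tag{3.6}$$
We use neither condition. Parts (2) are stated in [14] with $\beta_n^{l+1}$ where we have $\beta_n$. The exponent $l+1$ comes from the estimate of $I_{n2}$ in the proof of Theorem 3.1 there, which omits the leading term $2c_0\beta_ng(x)$ of $\int_{-c_0\beta_n}^{c_0\beta_n}g(x+u)\,du$. The next theorem shows that the statements themselves fail.

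**Theorem 3.4.** *There are two models in which $\epsilon$ is independent of $X$, the kernels are symmetric, $g$ is Lipschitz of every order $l\in(0,1]$, and* (A.1), (A.2), (3.6) *hold with $\lambda=1$ and $a_n=1/n$, with the following properties.*

(1) *In the first, $m$ is smooth, $X$ has a smooth positive density on $[0,1]$, and $\beta_n=n^{-2/7}$, so that $(n\ell_n)^{1/2}\beta_n^{2}\to0$. Yet all four normalized distances in* (3.2)–(3.5) *tend to infinity a.s.*

(2) *In the second, $X$ is constant and $\beta_n=(\ell_n/n)^{1/2}$. The upper limit in* (3.2) *exceeds $1$ a.s.*

*Remark 3.2.* The first model refutes part (2) of all four theorems of [14], with $l=1$. The second refutes part (2) of Theorem 3.1 of [14] for every $l\in(0,1]$; no density is Lipschitz of a higher order. It also shows that, for (3.2), our condition $(n/\ell_n)^{1/2}\beta_n\to0$ cannot be relaxed to boundedness.

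Since necessarily $\lambda\le1$, Theorems 3.2 and 3.3, like parts (1) in [14], require $\beta_n=o((\ell_n/n)^{1/2})$. This is restrictive: it excludes the usual rate $\beta_n=(\log n/(nh_n))^{1/2}$.

## 4. Proof of main results

*Proof of Theorem 3.1.* For large $n$, put $N=\lfloor n/(3\log n)\rfloor$ and $\mu=n/N\ge3\log n$. Divide $[0,1]$ into $N$ closed cells of length $1/N$. The variables $G(\epsilon_1),\dots,G(\epsilon_n)$ are independent and uniform, so the number $S$ of them in a given cell is binomial with parameters $n$ and $1/N$. By Markov's inequality and $e^2<8$,
$$P(S\ge3\mu)\le 8^{-\mu}E\,2^{S}=8^{-\mu}(1+1/N)^n\le(e/8)^\mu\le e^{-\mu}\le n^{-3}.$$
There are at most $n$ cells. By the Borel–Cantelli lemma, almost surely for all large $n$, every cell contains at most $3n/N$ of the points. An interval $[s,t]\subset[0,1]$ can be covered by at most $N(t-s)+2$ cells. Hence, for these $n$,
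$$\frac1n\#\{i\le n:\ y\le\epsilon_i\le z\}\le3\,[G(z)-G(y)]+\frac6N\qquad\text{for all }y\le z. \tag{4.1}$$

By the definition of $K$,
$$\tilde G_n(x)-F_n(x)=\int\frac1n\sum_{i=1}^n\big[I(\hat\epsilon_i+a_nu\le x)-I(\epsilon_i\le x)\big]k(u)\,du .$$
Let $\delta_n=\max_{i\le n}|\hat\epsilon_i-\epsilon_i|$ and $\omega(r)=\sup_y[G(y+r)-G(y)]$. The two indicators can differ only if $\epsilon_i$ lies within $\delta_n+a_n|u|$ of $x$. The increment of $G$ over that interval is at most $2\omega(\delta_n)+2\omega(a_n|u|)$. Therefore (4.1) gives
$$\|\tilde G_n-F_n\|_\infty\le6\,\omega(\delta_n)+6\int\omega(a_n|u|)\,k(u)\,du+\frac6N. \tag{4.2}$$
Now (3.1) follows from $\delta_n=O(\beta_n)$, $\omega(r)\le Cr^\lambda$ and $\int|u|^\lambda k(u)\,du<\infty$. If $g$ is bounded, use $\omega(\delta_n)\le\|g\|_\infty\delta_n$ for the first term. □

*Proof of Theorems 3.2 and 3.3.* For $p=2$ and $p=\infty$, the triangle inequality gives
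$$\big|\,\|\tilde G_n-G\|_p-\|F_n-G\|_p\,\big|\le\|\tilde G_n-F_n\|_\infty. \tag{4.3}$$
In parts (2), $g$ is bounded, because $g(x)\le\int_x^{x+1}g(y)\,dy+C\le1+C$. So in both parts, Theorem 3.1 shows that the right side of (4.3) is a.s. $o((\ell_n/n)^{1/2})$ under the hypotheses of Theorem 3.2, and a.s. $o((n\ell_n)^{-1/2})$ under those of Theorem 3.3. Apply (2.1) and (2.2), respectively. □

*Remark 4.1.* Combining a grid, a binomial bound and the Borel–Cantelli lemma is a standard device, used for instance by Bahadur [2]. Much sharper bounds on increments than (4.1) are due to Stute [15]. Transferring limit laws by comparison with $F_n$ is the strategy of [7] and [14], and [14] also brackets the residuals by shifted errors. The simplification here is that the crude, uncentered bound (4.1) is enough. It holds for all intervals at once, so the kernel need not be truncated and (4.2) is valid for arbitrary $\hat\epsilon_i$.

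The proof of the LILs is now complete, and only the counterexamples remain. They draw on two known effects. Winter [16] observed that too large a shift destroys the Chung–Smirnov law, and the expansions in [1, 13] show that estimating $m$ contributes a first-order term proportional to $g$.

*Proof of Theorem 3.4.* (1) Let $L=k=g=T$, where $T(u)=\max(1-|u|,0)$. Then $\int u^2T(u)\,du=1/6$ and $\int T(u)^2du=2/3$. Let $X$ be independent of $\epsilon$, with density $f(x)=x+\frac12$ on $[0,1]$. Choose a smooth $m$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Take $h=h_n=n^{-1/7}$, so that $\beta_n=h^2$. Conditions (A.2) and (3.6) are clear. We first show that, almost surely,
$$\sup_{x\in[0,1]}|d_n(x)-h^2b(x)|=o(h^2),\qquad\text{where } b=\frac{m''}{12}+\frac{m'}{6f}. \tag{4.4}$$
In particular, this gives (A.1).

Write $d_n=A_n/B_n$, where
$$A_n(x)=\frac1{nh}\sum_{i=1}^n(Y_i-m(x))\,T\Big(\frac{x-X_i}h\Big),\qquad B_n(x)=\frac1{nh}\sum_{i=1}^nT\Big(\frac{x-X_i}h\Big).$$
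For some constant $M$, the summands in both sums are bounded in absolute value by $M$ and have Lipschitz constant at most $M/h$ in $x$. Hoeffding's inequality [10] says that an average of $n$ independent variables in $[-M,M]$ differs from its mean by more than $t$ with probability at most $2\exp(-nt^2/(2M^2))$. Apply it with $t=M(6\log n/n)^{1/2}$ at the points $x=j/n$, $0\le j\le n$. The Borel–Cantelli lemma and the Lipschitz bound give, almost surely,
$$\sup_{[0,1]}\big(|A_n-EA_n|+|B_n-EB_n|\big)=O\Big(\frac1h\sqrt{\frac{\log n}n}+\frac1{nh^2}\Big)=o(h^2). \tag{4.5}$$

Let $h<1/8$. For $x\in[h,1-h]$ we have $EB_n(x)=f(x)$, and Taylor's formula gives
$$EA_n(x)=\int[m(x+hu)-m(x)]\,[f(x)+hu]\,T(u)\,du=h^2b(x)f(x)+O(h^3)$$
uniformly in $x$. For the remaining $x$, the function $m$ is constant on $[x-h,x+h]\cap[0,1]$. Thus $EA_n(x)=b(x)=0$, while $EB_n(x)\ge1/4$. So on all of $[0,1]$ we have $EB_n\ge1/4$ and $EA_n=h^2b\,EB_n+O(h^3)$ uniformly. Together with (4.5), this proves (4.4).

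Next, by Fubini's theorem, the Lipschitz property of $G$ and $g$, and (4.4),
$$\begin{aligned}
\int(\tilde G_n-F_n)\,dG&=\frac1n\sum_{i=1}^n\int\big[G(\epsilon_i)-G(\epsilon_i-d_n(X_i)+a_nu)\big]k(u)\,du\\
&=\frac1n\sum_{i=1}^ng(\epsilon_i)\,d_n(X_i)+O(h^4+a_n)\\
&=\frac{h^2}n\sum_{i=1}^ng(\epsilon_i)\,b(X_i)+o(h^2)\quad\text{a.s.}
\end{aligned}$$
Integration by parts gives $\int_0^1m''f=-\int_0^1m'=-1$, so $Eb(X)=-\frac1{12}+\frac16=\frac1{12}$. Also $Eg(\epsilon)=\frac23$, and $\|F_n-G\|_\infty=o(h^2)$ a.s. by (2.1). The strong law of large numbers now yields
$$\|\tilde G_n-G\|_\infty\ge\|\tilde G_n-G\|_2\ge\int(\tilde G_n-G)\,dG=\Big(\frac1{18}+o(1)\Big)n^{-2/7}\quad\text{a.s.}$$
Since $(n/\ell_n)^{1/2}n^{-2/7}\to\infty$, all four normalized distances tend to infinity.

(2) Let $X\equiv\frac12$, $m\equiv0$ and $k=T$. Let $L$ be the standard normal density, with any $h_n\to0$. Let $g$ be the equal mixture of the centered normal densities with variances $1$ and $100$. Its standard deviation is $\sigma=\sqrt{50.5}>7$, and $g(0)=0.55/\sqrt{2\pi}>1/5$. Again (A.2) and (3.6) are clear.

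All the regression weights are equal, so $d_n\equiv\bar\epsilon_n:=n^{-1}\sum_{i=1}^n\epsilon_i$. The Hartman–Wintner law [9] for independent, identically distributed centered variables with variance $\sigma^2$ states that
$$\limsup_{n\to\infty}(2n/\ell_n)^{1/2}|\bar\epsilon_n|=2\sigma\quad\text{a.s.}$$
Hence (A.1) holds with $\beta_n=(\ell_n/n)^{1/2}$.

The function $x\mapsto\tilde G_n(x-\bar\epsilon_n)$ is the kernel estimator built from the true errors. Applying (4.2) to it, with $\delta_n=0$, gives $\tilde G_n(0)=F_n(\bar\epsilon_n)+O(\log n/n)$ a.s. Consequently,
$$\|\tilde G_n-G\|_\infty\ge|G(\bar\epsilon_n)-G(0)|-\|F_n-G\|_\infty-O(\log n/n).$$
Since $G(\bar\epsilon_n)-G(0)=(g(0)+o(1))\bar\epsilon_n$, it follows from (2.1) that the upper limit in (3.2) is almost surely at least $2\sigma g(0)-1>9/5$. □
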